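\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\bmH}{\bm{H}}
\newcommand{\bmI}{\bm{I}}
\newcommand{\bmX}{\bm{X}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\bmv}{\bm{v}}
\newcommand{\hatt}{\widehat{t}_n}

\title{Prediction Optimality of REML-Guided Early Stopping:\\
A Short Proof from the Estimating Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
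\maketitle

\begin{abstract}
The training time of gradient flow can be chosen by restricted maximum
likelihood (REML). Yao, Wang, Lin, Liu and Liu proved that this choice is
asymptotically optimal for prediction, using uniform concentration of the REML
criterion. We give a short proof that uses only the sign of the criterion's
derivative. The sign at the selected time bounds the bias. The sign at a fixed
time, which Chebyshev's inequality determines, bounds the variance. The argument
also gives a stronger theorem: a fourth moment replaces sub-Gaussianity, the
training operator may be singular, the separate bounds on the signal and on the
noise level are dropped, and the risk ratio converges in mean. The out-of-sample
guarantee follows with no assumptions on eigenvalue decay, eigengaps or
eigenfunctions.
\end{abstract}

\section{Introduction}

Early stopping is a basic form of regularization in gradient-based learning. Its
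effect can be computed exactly when the fitted values are driven by a fixed
positive semidefinite matrix, as in least squares \citep{ali2019}, kernel
regression \citep{raskutti2014}, and wide neural networks in the tangent kernel
regime \citep{jacot2018}. Even in these settings, the best stopping time depends
on the unknown signal and noise level.

Two lines of work address such choices. The first minimizes a criterion, such as
generalized cross-validation \citep{craven1979} or generalized maximum
likelihood \citep{wahba1985,efron2001}. The second uses the discrepancy
principle, which stops when the residual falls to the noise level
\citep{engl1996,blanchard2018,celisse2021}. Within the first line,
\citet{yao2026} represented gradient flow as prediction in a random-effects
model and estimated the training time by restricted maximum likelihood (REML).
Their main result, Theorem~2 of that paper, states that the in-sample prediction
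risk at the REML time, divided by the smallest risk along the trajectory, tends
to one in probability.

Their proof, the only one we know of, works with the \emph{values} of the
criterion. It compares the expected criterion at time $t$ with the risk at time
$t/2$, introduces three auxiliary times, and localizes the minimizer of the
expected criterion. It then proves uniform concentration from a Lipschitz
estimate, the Hanson--Wright inequality and a union bound over a grid. A last
step passes from half the REML time to the REML time itself.

We work with the \emph{derivative} of the criterion, and none of these steps is
needed. The main observation is that the REML estimating equation already bounds
the bias. It says that the mean eigenvalue, weighted by the losses remaining in
each eigendirection, equals the unweighted mean eigenvalue $\bar\lambda$. By
Markov's inequality, the directions with eigenvalue above $r\bar\lambda$ then
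carry at most a fraction $1/r$ of the remaining loss. They also carry at most a
fraction $1/r$ of the expected noise, because there are at most $n/r$ of them.
For large $r$, little signal can therefore be left unfitted in these directions,
and by hypothesis the other directions contain little signal to begin with. To
bound the variance, it suffices to check that the derivative is positive at a
small deterministic time.

The general approach comes from the second line of work. Bounding the bias by
the residual at the stopping time is standard for the discrepancy principle
\citep[Section~4.3]{engl1996}. \citet[Section~3.1]{celisse2021} use monotonicity
to reduce deviations of a stopping time to one quadratic form at a deterministic
time, and \citet[Proposition~2.1]{blanchard2018} use a related reduction that
needs only four moments. Those rules take the noise level as an input. Our
contribution is to show that the REML equation, which involves no noise level,
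supports the same kind of argument. The criterion, its convexity and the signal
condition below are from \citet{yao2026}.

Section~\ref{sec:setup} defines the model and the stopping rule,
Section~\ref{sec:main} states the results and compares hypotheses, and
Section~\ref{sec:discuss} discusses their scope. The Supplementary Materials
contain complete proofs, which use no result of \citet{yao2026}.

\section{Fixed-Operator Gradient Flow and the REML Criterion}
\label{sec:setup}

This section recalls the setting of \citet{yao2026} and writes it in the
eigenbasis of the training operator.

\subsection{Data Model and Notation}

We observe $y_i=f_\star(\bmx_i)+\varepsilon_i$ for $i=1,\dots,n$. The errors are
independent, with mean zero and common variance $\sigma_n^2>0$, and their laws
may depend on $n$. The design $\bmX=(\bmx_1,\dots,\bmx_n)^\top$ is fixed, except
in Section~\ref{sec:out}. We write $\bmy$ and $\bm\varepsilon$ for the response
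and error vectors, $f(\bmX)$ for the vector with entries $f(\bmx_i)$, and
$a_+=\max(a,0)$.

The training operator $\bmH\neq\bm0$ is an $n\times n$ positive semidefinite
matrix. It has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, orthonormal
eigenvectors $\bmv_k$, and mean eigenvalue $\bar\lambda=n^{-1}\sum_k\lambda_k$.
Given a deterministic initial predictor $f_0$, define the signal, noise and
residual coordinates
\[
b_k=\bmv_k^\top\{f_\star(\bmX)-f_0(\bmX)\},\qquad
z_k=\bmv_k^\top\bm\varepsilon,\qquad c_k=b_k+z_k .
\]
The $z_k$ are uncorrelated, with mean zero and variance $\sigma_n^2$. They need
not be independent.

\subsection{The Trajectory and the REML Stopping Time}

Gradient flow started at $f_0$ has fitted values
\[
\widehat f_t(\bmX)=f_0(\bmX)+(\bmI-e^{-t\bmH})\{\bmy-f_0(\bmX)\}.
\]
In the working model of \citet{yao2026}, $\bmy-f_0(\bmX)$ is the sum of a random
effect and an independent error, both centered Gaussian, with covariances
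$\tau^2(e^{t\bmH}-\bmI)$ and $\tau^2\bmI$. Since
$(e^{t\bmH}-\bmI)e^{-t\bmH}=\bmI-e^{-t\bmH}$, the best linear unbiased predictor
of the random effect is $\widehat f_t(\bmX)-f_0(\bmX)$, which is their
Theorem~1. Profiling out $\tau^2$ leaves the log-likelihood $-(n/2)\log V_n(t)$,
up to a constant, where
\begin{equation}\label{eq:V}
V_n(t)=\frac1n\sum_{k=1}^n c_k^2\,e^{t(\bar\lambda-\lambda_k)} .
\end{equation}
This nonnegative combination of exponentials is convex. The REML stopping time
$\hatt$ is any measurable choice of minimizer of $V_n$ over $[0,\infty)$. If
there is no minimizer, we put $\hatt=\infty$ and interpret functions of $\hatt$
as limits. The working model plays no further role.

\section{Prediction Optimality of the REML Stopping Time}
\label{sec:main}

We first state the fixed-design theorem and then its random-design consequence.

\subsection{In-Sample Prediction}

Let $\bmy_{\rm new}$ be an independent copy of $\bmy$ on the same design. The
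in-sample prediction risk is
$\cE_n(t)=n^{-1}\E\|\bmy_{\rm new}-\widehat f_t(\bmX)\|^2$. The $k$-th
coordinate of $\widehat f_t(\bmX)-f_\star(\bmX)$ in the eigenbasis is
$(1-e^{-t\lambda_k})z_k-e^{-t\lambda_k}b_k$, so
\[
\cE_n(t)=\sigma_n^2+B_n(t)+\frac{\sigma_n^2}{n}\sum_{k=1}^n(1-e^{-t\lambda_k})^2,
\qquad
B_n(t)=\frac1n\sum_{k=1}^n b_k^2e^{-2t\lambda_k}.
\]
Because $(1-e^{-x})^2\le\min(1,x)$ for $x\ge0$,
\begin{equation}\label{eq:risk}
\sigma_n^2\le\cE_n(t)\le\sigma_n^2+B_n(t)+\sigma_n^2\min(1,t\bar\lambda).
\end{equation}
As in \citet{yao2026}, $\cE_n(\hatt)$ denotes this deterministic curve evaluated
at the random time $\hatt$. Remark~\ref{rem:realized} covers the version in
which $\hatt$ stays inside the expectation.

By \eqref{eq:risk}, it is enough to show that $B_n(\hatt)/\sigma_n^2$ and
$\hatt\bar\lambda$ are small. To state conditions for this, let
\[
\eta_n(r)=\frac{1}{n\sigma_n^2}\sum_{\lambda_k\le r\bar\lambda}b_k^2,\qquad
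\Gamma_n=\frac{1}{n\sigma_n^2}\sum_{k=1}^nb_k^2,\qquad
D_n=\frac1n\sum_{k=1}^n\Big(1-\frac{\lambda_k}{\bar\lambda}\Big)_+^2 .
\]

\begin{condition}[Signal concentration]\label{c:signal}
There is a sequence $r_n\to\infty$ with $\eta_n(r_n)\to0$ and
$\log(1+\Gamma_n)=o(r_n)$.
\end{condition}

\begin{condition}[Spectral spread]\label{c:spread}
$\liminf_{n\to\infty}D_n>0$.
\end{condition}

\begin{condition}[Fourth moment]\label{c:moment}
There is a constant $m$ with $\E\varepsilon_i^4\le m\sigma_n^4$ for all $i$ and
$n$.
\end{condition}

Condition~\ref{c:signal} places the signal in directions that are learned
quickly. Condition~\ref{c:spread} keeps $\bmH$ away from multiples of the
identity, for which \eqref{eq:V} is constant in $t$. Condition~\ref{c:moment}
bounds the variance of a quadratic form in the errors.

\begin{theorem}[In-sample prediction optimality]\label{thm:main}
For every $n$ and every $r\ge2$, with no further conditions,
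\begin{equation}\label{eq:bias}
\E B_n(\hatt)\le\sigma_n^2\{3\eta_n(r)+6/r\}.
\end{equation}
Under Conditions~\ref{c:signal}--\ref{c:moment}, $\hatt\bar\lambda\to0$ in
probability, and
\[
\frac{\cE_n(\hatt)}{\inf_{t\ge0}\cE_n(t)}\to1
\]
in $L^1$, and hence in probability, as $n\to\infty$.
\end{theorem}

\begin{remark}[Comparison with the original hypotheses]
Theorem~\ref{thm:main} contains Theorem~2 of \citet{yao2026}. Their Condition~1
is our Condition~\ref{c:signal}. Their Condition~3 asks that at least $\alpha n$
eigenvalues be at most $\delta_n\bar\lambda$, where $\alpha>0$ and
$\delta_n\to0$. This gives $D_n\ge\alpha(1-\delta_n)_+^2\to\alpha$, so
Condition~\ref{c:spread} holds. Their Condition~4 bounds the sub-Gaussian norm
of $\varepsilon_i/\sigma_n$ uniformly, which implies Condition~\ref{c:moment}.
Their remaining hypotheses are not needed. These are that $n^{-1}\sum_kb_k^2$
and $\sigma_n^2$ are bounded, that $n^a\sigma_n^2\to\infty$ for some
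$a\in(0,1)$, that $\lambda_n>0$, and that the response and the initial
prediction are centered.
\end{remark}

\subsection{Out-of-Sample Prediction}\label{sec:out}

Now let $\bmx_1,\bmx_2,\dots$ be independent draws from a fixed law, independent
of the errors. Let $h$ be a Mercer kernel, that is, a continuous positive
semidefinite kernel on the input domain in $\mathbb R^d$, with
$\E h(\bmx_1,\bmx_1)>0$. Its reproducing kernel Hilbert space $\cH$ is
separable. With $H_{ij}=h(\bmx_i,\bmx_j)$ and $\bmH^\dagger$ the pseudoinverse,
the predictor at a new input is
\begin{equation}\label{eq:extension}
\widehat f_t(\bmx)=f_0(\bmx)
+h(\bmx,\bmX)\bmH^\dagger(\bmI-e^{-t\bmH})\{\bmy-f_0(\bmX)\}.
\end{equation}
Its risk $\cE_n^*(t)=\E\{y_{\rm new}-\widehat f_t(\bmx_{\rm new})\}^2$ averages
over the design, the errors and an independent test observation with error
variance $\sigma_n^2$.

\begin{corollary}[Out-of-sample prediction optimality]\label{cor:out}
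Suppose that $h$ is bounded, that $f_\star-f_0\in\cH$ with norm bounded in $n$,
that Condition~\ref{c:moment} holds, and that $\sqrt n\,\sigma_n^2\to\infty$.
Then
\[
\frac{\cE_n^*(\hatt)}{\inf_{t\ge0}\cE_n^*(t)}\to1\quad\text{in probability.}
\]
\end{corollary}

This contains Corollary~1 of \citet{yao2026}. The smoothness requirement that
opens their Condition~S1 says that $f_\star-f_0$ agrees almost everywhere with
an element of $\cH$, and null sets do not affect the conclusion. Parts
(i)--(iii) of that condition, which concern decay rates, eigengaps and bounded
eigenfunctions, are not needed. Conditions~\ref{c:signal} and~\ref{c:spread}
need not be assumed either, as they hold automatically here.

\section{Discussion}\label{sec:discuss}

The proof separates the two ways in which a stopping rule can fail. Stopping too
early is excluded by the estimating equation alone: the bound \eqref{eq:bias}
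holds at every sample size, for every spectrum, and uses only second moments.
Spectral spread, the fourth moment and the bound on $\log(1+\Gamma_n)$ serve
only to exclude stopping too late. The original lower bound on the noise level
was needed for uniform concentration, and it disappears with that step.

Both here and in \citet{yao2026}, the risks include the irreducible term
$\sigma_n^2$. Optimality thus means that the excess risk is $o(\sigma_n^2)$. We
make no claim that the excess risk is comparable to the smallest excess risk
along the trajectory. For smoothing splines, likelihood-based selection can fail
in that finer sense \citep{wahba1985}.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{remark}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theremark}{S\arabic{remark}}
\def\theHsection{supp.\arabic{section}}
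\def\theHequation{supp.\arabic{equation}}
\def\theHremark{supp.\arabic{remark}}

\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Proof of Theorem \ref{thm:main}}

Divide $\bmy$, $f_\star$ and $f_0$ by $\sigma_n$, and replace $(\bmH,t)$ by
$(\bmH/\bar\lambda,t\bar\lambda)$. This changes neither the hypotheses nor the
conclusions, so we may assume $\sigma_n=\bar\lambda=1$. Then
\begin{equation}\label{eq:score}
V_n'(t)=\frac1n\sum_{k=1}^n(1-\lambda_k)e^{t(1-\lambda_k)}c_k^2 .
\end{equation}

\paragraph{Step 1: the sign at $\hatt$ bounds the bias.}
Let $r\ge2$. If $\hatt$ is finite, then $V_n'(\hatt)\ge0$, including when
$\hatt=0$. Moving the terms of \eqref{eq:score} with $\lambda_k>r$ to the other
side gives
\[
(r-1)\sum_{\lambda_k>r}c_k^2e^{-\hatt\lambda_k}\le\sum_{\lambda_k\le r}c_k^2 .
\]
This also holds if $\hatt=\infty$, since the left side is then zero. Using
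$b_k^2\le2c_k^2+2z_k^2$ for $\lambda_k>r$, we obtain
\[
nB_n(\hatt)\le\sum_{\lambda_k\le r}b_k^2
+\frac{2}{r-1}\sum_{\lambda_k\le r}c_k^2+2\sum_{\lambda_k>r}z_k^2 .
\]
The right side does not involve $\hatt$. We have $\E c_k^2=b_k^2+1$ and
$\E z_k^2=1$, and at most $n/r$ eigenvalues exceed $r$. Hence
\[
\E B_n(\hatt)\le\eta_n(r)+\frac{2\{\eta_n(r)+1\}}{r-1}+\frac2r
\le3\eta_n(r)+\frac6r,
\]
which is \eqref{eq:bias}.

\paragraph{Step 2: the sign at a fixed time bounds $\hatt$.}
Fix $t>0$ and put $w_k=(1-\lambda_k)e^{t(1-\lambda_k)}$. Then
$|w_k|\le C_te^{-t\lambda_k/2}\le C_t$, where
$C_t=\sup_{x\ge0}|1-x|e^{t-tx/2}<\infty$. Expanding $c_k^2$ in \eqref{eq:score},
\[
V_n'(t)=\underbrace{\frac1n\sum_kw_k}_{T_1}
+\underbrace{\frac1n\sum_kw_kb_k^2}_{T_2}
+\underbrace{\frac2n\sum_kw_kb_kz_k}_{T_3}
+\underbrace{\frac1n\sum_kw_k(z_k^2-1)}_{T_4}.
\]
Since $\sum_k(1-\lambda_k)=0$, and $a(e^{ta}-1)\ge ta_+^2$ for every real $a$,
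\[
T_1=\frac1n\sum_k(1-\lambda_k)\{e^{t(1-\lambda_k)}-1\}\ge tD_n .
\]
Splitting the spectrum at $r_n$ and using Condition~\ref{c:signal},
\[
|T_2|\le s_n:=\frac1n\sum_k|w_k|b_k^2
\le C_t\{\eta_n(r_n)+\Gamma_ne^{-tr_n/2}\}\to0 .
\]
The summands of $T_3$ are centered and uncorrelated. With
$\bm A=\sum_kw_k\bmv_k\bmv_k^\top$, the same is true of the summands in
$nT_4=\sum_iA_{ii}(\varepsilon_i^2-1)+2\sum_{i<j}A_{ij}\varepsilon_i\varepsilon_j$.
As $\sum_{i,j}A_{ij}^2=\sum_kw_k^2\le nC_t^2$, Condition~\ref{c:moment} gives
\[
\E T_3^2=\frac4{n^2}\sum_kw_k^2b_k^2\le\frac{4C_ts_n}{n},
\qquad
\E T_4^2\le\frac{m+2}{n^2}\sum_{i,j}A_{ij}^2\le\frac{(m+2)C_t^2}{n}.
\]
By Chebyshev's inequality, $V_n'(t)\ge tD_n+o_p(1)$, so
$\Prob\{V_n'(t)>0\}\to1$ by Condition~\ref{c:spread}. On this event the convex
function $V_n$ is strictly increasing on $[t,\infty)$, so it has a minimizer and
$\hatt\le t$. Since $t>0$ was arbitrary, $\hatt\to0$ in probability.

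\medskip
Finally, \eqref{eq:risk} gives
\[
0\le\frac{\cE_n(\hatt)}{\inf_{t\ge0}\cE_n(t)}-1\le B_n(\hatt)+\min(1,\hatt).
\]
The expectation of the right side tends to zero, by Step~1 with $r=r_n$ and by
Step~2. \qed

\begin{remark}[Risk of the stopped predictor]\label{rem:realized}
The conclusion also holds with $\cE_n(\hatt)$ replaced by
$n^{-1}\E\|\bmy_{\rm new}-\widehat f_{\hatt}(\bmX)\|^2$. In the normalization
above, this quantity equals $1+\E L_n$, where
$L_n=n^{-1}\|\widehat f_{\hatt}(\bmX)-f_\star(\bmX)\|^2$. For each fixed $t>0$,
\[
L_n\le2B_n(\hatt)+\frac{2t}n\sum_k\lambda_kz_k^2
+\frac2n\|\bm\varepsilon\|^2\,\mathbf 1\{\hatt>t\}.
\]
By the Cauchy--Schwarz inequality,
$\E L_n\le2\E B_n(\hatt)+2t+2\{m\Prob(\hatt>t)\}^{1/2}\to2t$. Hence
$\E L_n\to0$.
\end{remark}

\section{Proof of Corollary \ref{cor:out}}

We follow \citet{yao2026} in comparing the empirical and population covariance
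operators through a Lipschitz bound. Our comparison holds for all $t\ge0$ at
once, so no rate for $\hatt$ is required.

Inner products and norms in this section are those of $\cH$. Put
$g=f_\star-f_0$ and $h_{\bmx}=h(\cdot,\bmx)$, and choose constants with
$\|g\|\le R$ and $h(\bmx,\bmx)\le\kappa^2$. With
$(u\otimes u)f=\langle u,f\rangle u$, define
\[
\sC_n=\frac1n\sum_{i=1}^nh_{\bmx_i}\otimes h_{\bmx_i},\qquad
\sC=\E\sC_n,\qquad \Delta_n=\|\sC_n-\sC\|_{\rm HS},
\]
where HS denotes the Hilbert--Schmidt norm. Then
$\E f(\bmx_{\rm new})^2=\langle f,\sC f\rangle$ for fixed $f\in\cH$, and
$0<\Tr(\sC)\le\kappa^2$. Independence gives $\E\Delta_n^2\le\kappa^4/n$. For
$\lambda_k>0$, let $\psi_k=\lambda_k^{-1/2}h(\cdot,\bmX)\bmv_k$. By the
reproducing property, these functions are orthonormal, and
\begin{equation}\label{eq:svd}
\sC_n=\sum_{\lambda_k>0}\frac{\lambda_k}{n}\,\psi_k\otimes\psi_k,
\qquad b_k=\sqrt{\lambda_k}\,\langle\psi_k,g\rangle .
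\end{equation}
If $\lambda_k=0$, then $h(\cdot,\bmX)\bmv_k=0$ and so $b_k=0$.

\paragraph{Step 1: Theorem \ref{thm:main} applies to almost every design.}
By \eqref{eq:svd}, Bessel's inequality and $\bar\lambda\le\kappa^2$,
\[
\eta_n(\sqrt n)\le\frac{\kappa^2R^2}{\sqrt n\,\sigma_n^2}\to0,\qquad
\Gamma_n\le\frac{\kappa^2R^2}{\sigma_n^2}=o(\sqrt n).
\]
Thus Condition~\ref{c:signal} holds with $r_n=\sqrt n$. Next, use dominated
convergence to choose an orthogonal projection $\Pi$ of finite rank $K$ with
$\E\|(I-\Pi)h_{\bmx_1}\|^2<\Tr(\sC)/4$. The trace of $\Pi\sC_n$ is at most the
sum of the $K$ largest eigenvalues of $\sC_n$. By the strong law of large
numbers, almost surely $\bar\lambda\to\Tr(\sC)>0$ and, for all large $n$,
\[
\frac1n\sum_{k>K}\lambda_k
\le\frac1n\sum_{i=1}^n\|(I-\Pi)h_{\bmx_i}\|^2\le\frac{\bar\lambda}{4}.
\]
At most $K+n/2$ eigenvalues then exceed $\bar\lambda/2$, so
$\liminf_nD_n\ge1/8$. We apply Theorem~\ref{thm:main} conditionally on the
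design and integrate the conditional probabilities by dominated convergence.
This gives
\begin{equation}\label{eq:two}
B_n(\hatt)=o_p(\sigma_n^2),\qquad\hatt=o_p(1).
\end{equation}

\paragraph{Step 2: a bound on the whole risk curve.}
By \eqref{eq:extension} and \eqref{eq:svd},
\[
\widehat f_t-f_\star=-g_t
+\sum_{\lambda_k>0}\frac{1-e^{-t\lambda_k}}{\sqrt{\lambda_k}}\,z_k\psi_k,
\qquad g_t=e^{-nt\sC_n}g .
\]
Here $\|g_t\|\le R$ and $\langle g_t,\sC_ng_t\rangle=B_n(t)$, so
$\langle g_t,\sC g_t\rangle\le B_n(t)+R^2\Delta_n$. Given the design, the $z_k$
are centered and uncorrelated. Also $(1-e^{-t\lambda_k})^2/\lambda_k\le t$ and
$\sum_k\langle\psi_k,\sC\psi_k\rangle\le\kappa^2$. Therefore
\begin{equation}\label{eq:outrisk}
\sigma_n^2\le\cE_n^*(t)
\le\sigma_n^2+\E B_n(t)+R^2\,\E\Delta_n+\sigma_n^2\kappa^2t ,
\end{equation}
where the expectations on the right are over the design.

It remains to replace $\E B_n(t)$ by $B_n(t)$. We have
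$B_n(t)=\langle g,\varphi(\sC_n)g\rangle$ with $\varphi(x)=xe^{-2ntx}$, and
$|\varphi'|\le1$ on $[0,\infty)$. It follows that
$\|\varphi(\sC_n)-\varphi(\sC)\|_{\rm HS}\le\Delta_n$. This is a case of the
inequality of \citet{kittaneh1985}, and it can be checked directly. Take
orthonormal eigenbases $(p_i)$ of $\sC_n$ and $(q_j)$ of $\sC$, with eigenvalues
$\nu_i$ and $\mu_j$. Then
\[
|\langle p_i,\{\varphi(\sC_n)-\varphi(\sC)\}q_j\rangle|
=|\varphi(\nu_i)-\varphi(\mu_j)|\,|\langle p_i,q_j\rangle|
\le|\langle p_i,(\sC_n-\sC)q_j\rangle| ,
\]
and we square and sum over $i$ and $j$. Thus $B_n(t)$ lies within $R^2\Delta_n$
of the deterministic number $\langle g,\varphi(\sC)g\rangle$, so
$\E B_n(t)\le B_n(t)+R^2(\Delta_n+\E\Delta_n)$. This holds for every design and
every $t\ge0$. We may therefore insert it into \eqref{eq:outrisk} and set
$t=\hatt$, which is finite with probability tending to one:
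\[
0\le\frac{\cE_n^*(\hatt)}{\inf_{t\ge0}\cE_n^*(t)}-1
\le\frac{B_n(\hatt)}{\sigma_n^2}+\kappa^2\hatt
+\frac{R^2(\Delta_n+2\E\Delta_n)}{\sigma_n^2}.
\]
The first two terms on the right are $o_p(1)$ by \eqref{eq:two}. The last has
expectation at most $3R^2\kappa^2/(\sqrt n\,\sigma_n^2)$, which tends to zero.
\qed

\end{document}
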